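# Limits of Quadratic Separation for a Damped String coupled with an Ordinary Differential System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far one can improve the Quadratic Separation test of Barreau, Gouaisbaut, Seuret and Sipahi for an ordinary differential equation coupled with a scalar damped string. Their hierarchy of strict matrix inequalities is first shown to be feasible at some order if and only if the loop without echo is stable with a sensitivity peak below $1/|\alpha|$, where $\alpha$ is the reflection coefficient. Then all finite-dimensional quadratic separators are considered, on the stable systems of closed-loop gain at most $g$ and delay-bandwidth product $T$. For $\alpha\ne0$, large $g$, and then large $T$, the number of added states that is necessary and sufficient in the worst case is $2T/\pi+\Theta(\ln g\ln T)$. The lower bound allows the separator to depend on the system, while one fixed separator achieves the upper bound. For $\alpha=0$, $T/\pi+o(T)$ states suffice.

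## 1 Introduction

The stability of an ordinary differential equation (ODE) coupled with a string is often assessed by describing the string with finitely many states and some quadratic inequalities. This leads to a linear matrix inequality (LMI). In [1], Barreau, Gouaisbaut, Seuret and Sipahi project one travelling wave on Legendre polynomials and enclose the echo in a disk. Their Quadratic Separation (QS) hierarchy has fewer variables than the Lyapunov hierarchy of [2], but in their experiments it misses part of the stability area at every order tried. They ask which approximation is responsible, and whether the test can be improved at a low computational cost.

For retarded systems with one delay, Legendre LMIs were later proved to be necessary at a large order [3]. Exact criteria based on the Lyapunov matrix exist for neutral systems [4], and the projection method has been recast with integral quadratic constraints [5]. Earlier, Padé approximants were used to cover a delay with a controlled conservatism [6]. In approximation theory, a unitary rational function of degree $m$ approximates $e^{iTx}$ on $[-1,1]$ with an error below $2$ exactly when $T<(m+1)\pi$ [7], and $H_\infty$ error bounds are available for PDE transfer functions [8]. To our knowledge, neither the limit of the hierarchy of [1] nor the number of states that an arbitrary separator needs has been determined.

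Our approach is to view a separator as a disk whose center and squared radius are rational functions of the frequency. We count how much degree this disk spends following the string. Helly's theorem then converts the count into a system that the separator fails to certify.

Section 2 sets the framework, and Section 3 treats the hierarchy of [1]. Sections 4 and 5 give the lower bound and a matching construction. Section 6 returns to the examples of [1].

There are three contributions.

1. All the conservatism left at large order in [1] comes from the disk. This yields a sharp bound on the unstable poles that the hierarchy can handle.
2. For a reflecting string, a large gain $g$ and a large delay-bandwidth product $T$, separators need $\frac2\pi T+\frac1{100}\ln g\ln T$ states in the worst case. This is asymptotically twice what suffices for a pure delay.
3. In the same regime, one explicit separator with at most $\frac2\pi T+3\ln g\ln T$ states certifies the whole class.

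**Notations:** $\mathbb C^+$ is the closed right half-plane, including $0$. The norm $\|\cdot\|_\infty$ is the supremum on $\mathbb C^+$, and $*$ is the conjugate transpose. $\mathcal L_k$ is the Legendre polynomial on $[-1,0]$ with $\mathcal L_k(0)=1$. Real quadratic forms are extended to complex vectors as Hermitian forms.

## 2 Problem Statement

### 2.1 Problem formulation

Let $c,c_0>0$. The system of [1], with $X(t)\in\mathbb R^n$ and a scalar $u(x,t)$, $x\in[0,1]$, is

$$
\dot X=AX+B\,(u(1,t)+r),\quad u_{tt}=c^2u_{xx},\quad u(0,t)=KX,\quad u_x(1,t)=-c_0u_t(1,t). \tag{1}
$$

Put $\tau=1/c$, $c_1=cc_0$ and $\alpha=\frac{1-c_1}{1+c_1}$. The transfer function from $y_0=u(0,\cdot)$ to $y_1=u(1,\cdot)$ is

$$
\mathcal W(s)=\delta(s)e^{-\tau s},\qquad \delta(s)=\frac{1+\alpha}{1+\alpha e^{-2\tau s}},\qquad \mu:=\|\mathcal W\|_\infty=\max(1,c_1^{-1}).
$$

Write $\mathcal H=K(sI-A)^{-1}B=\mathcal N/\mathcal D$, with $\mathcal D=\det(sI-A)$. System (1) is called **stable** if $\mathcal D-\mathcal N\mathcal W$ has no zero in $\mathbb C^+$. Its transfer function from $r$ to $KX$ is $\mathcal F=\mathcal N/(\mathcal D-\mathcal N\mathcal W)$.

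**Definition 1.** For a given string, $\mathbb K(\Omega,g)$ is the set of stable systems (1), of any order $n$, such that

$$
\|\mathcal F\|_\infty\le g,\qquad |\mathcal F(i\omega)|\le\frac{\Omega}{4\mu|\omega|}\quad\text{for }|\omega|\ge\Omega .
$$

The delay-bandwidth product is $T=\tau\Omega$.

Every stable system belongs to such a class. In all proofs, time is rescaled so that $\tau=1$ and $\Omega=T$.

### 2.2 The Legendre hierarchy

Take as free variables $\xi=(X,\chi_0,\dots,\chi_{N-1})$, $y_1$ and $w$, where $w$ stands for $KX(t-\tau)$. Define $y_0=KX$, $\dot X=AX+By_1$, $\dot y_0=K\dot X$ and

$$
\psi_k=y_0-(-1)^kw-\sum_{j<k}\ell_{kj}\chi_j,\qquad \ell_{kj}=\frac{(2j+1)(1-(-1)^{k+j})}{\tau},\qquad 0\le k\le N .
$$

Set $\dot\chi_k=\psi_k$ for $k<N$. The test of [1, Theorem 4] asks for $P\succ0$ and $Q,R,S\ge0$ such that, for all $(\xi,w,y_1)\ne0$,

$$
2\xi^\top P\dot\xi<Q(w^2-y_0^2)+R\big((y_1-(1+\alpha)w)^2-\alpha^2y_1^2\big)+S\Big(\sum_{k=0}^N(2k+1)\psi_k^2-\tau^2\dot y_0^2\Big). \tag{2}
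$$

We have parametrized the kernel appearing in [1] and rescaled $R$ by $1-\alpha^2$. The inequality is read as strict, since its non-strict form would accept $A=0$, $B=0$.

### 2.3 Separators with $m$ states

The following definition leaves the filter, the auxiliary signals and the multiplier free.

**Definition 2.** A **separator with $m$ states** consists of real matrices $E,G$ with $\operatorname{rank}E\le m$, real rows $C_0,C_1$ and a real symmetric matrix $M$. It is required that, for each real $\omega$, some complex vector $\zeta$ satisfies

$$
(i\omega E-G)\zeta=0,\qquad C_0\zeta=1,\qquad C_1\zeta=\mathcal W(i\omega),\qquad \zeta^*M\zeta\le0. \tag{3}
$$

It **separates** system (1) if $\zeta^*M\zeta>0$ for all real $\omega$, all $X\in\mathbb C^n$ and all $\zeta\ne0$ such that

$$
(i\omega E-G)\zeta=0,\qquad i\omega X=AX+BC_1\zeta,\qquad C_0\zeta=KX .
$$

**Remark 1.** The derivative of a quadratic form in the states vanishes on harmonic signals. Separation is therefore necessary for any strict LMI that bounds such a derivative by $\zeta^\top M\zeta$. For (2), take $\zeta=(y_0,\dot y_0,w,y_1,\chi)$, which gives $m=N+1$ and three scalar multipliers. For [2, Theorem 2], the states are $y_0$ and the projections of both waves, which gives $m=2N+3$ and six scalar multipliers.

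We use the bounded real lemma in the following form. If $\dot\xi=\mathbf A\xi+\mathbf Be$, $z=\mathbf C\xi+\mathbf De$ has a Hurwitz matrix $\mathbf A$ and an $H_\infty$ norm below $1$, then some $P\succ0$ satisfies

$$
2\xi^\top P\dot\xi<|e|^2-|z|^2\qquad\text{for all }(\xi,e)\ne0. \tag{4}
$$

## 3 The Limit of the Legendre Hierarchy

### 3.1 Motivations and main theorem

Test (2) approximates twice: it truncates the Legendre series, and it replaces $\delta(s)$ by the disk

$$
\mathbb D_\alpha=\{(1+\alpha)/(1+z):|z|\le|\alpha|\}.
$$

A diameter of this disk joins $1$ and $1/c_1$. We show that only the second approximation survives at large order. Let $\mathcal D_0=\mathcal D-(1+\alpha)e^{-\tau s}\mathcal N$, so that $\mathcal D/\mathcal D_0$ is the sensitivity function of the loop without echo.

**Theorem 1.** *LMI (2) is feasible for some $N$ if and only if*

$$
|\mathcal D_0(s)|>|\alpha|\,|\mathcal D(s)|\qquad\text{for all }s\in\mathbb C^+. \tag{5}
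$$

*In that case, choose $\sigma\in(0,1)$ and $\kappa>0$ with $\|\alpha\mathcal D/\mathcal D_0\|_\infty\le\sigma$ and $(1+\alpha)\tau\|s\mathcal N/\mathcal D_0\|_\infty\le\kappa$. Then (2) is feasible for every $N\ge2\kappa^2/(1-\sigma)^2$.*

Such $\sigma$ and $\kappa$ exist because $\mathcal H$ is strictly proper. Condition (5) says that $\mathcal D_0+z\mathcal D\neq0$ on $\mathbb C^+$ for $|z|\le|\alpha|$. Equivalently, $\mathcal D-\delta e^{-\tau s}\mathcal N$ has no zero in $\mathbb C^+$ for any constant $\delta\in\mathbb D_\alpha$.

### 3.2 Proof of Theorem 1

We first show that the last Legendre coefficient controls the delayed signal, and then prove the two implications.

**Exponential signals.** For $s\in\mathbb C^+$, the *true signals* generated by $y_0$ are $w=e^{-s}y_0$ and $\chi_k=y_0\int_{-1}^0e^{s\theta}\mathcal L_k(\theta)\,d\theta$. Integration by parts and Bessel's inequality give, as in [1],

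$$
\psi_k=s\chi_k,\qquad \sum_{k=0}^N(2k+1)|\psi_k|^2\le|sy_0|^2. \tag{6}
$$

**Lemma 1.** *If $s\in\mathbb C^+$ and $(y_0,w,\chi)$ satisfies $\psi_k=s\chi_k$ for $k<N$, then*

$$
|w-e^{-s}y_0|\le|\psi_N|+|sy_0|/\sqrt{2N+1}.
$$

**Proof.** Subtract the true signals generated by $y_0$. By (6), it suffices to prove $|w|\le|\psi_N|$ when $y_0=0$. For $s=0$, this follows from $\psi_0=-w$.

For $s\ne0$, put $\chi_N=\psi_N/s$ and define a linear form on polynomials of degree at most $N$ by $\chi(\mathcal L_k)=\chi_k$. Since $\mathcal L_k'=\sum_{j<k}\ell_{kj}\mathcal L_j$, the equations read $\chi(sf+f')=-wf(-1)$. The choice $f=\sum_j(-s)^{-j}\mathcal L_N^{(j)}$ has $sf+f'=s\mathcal L_N$, and gives

$$
|\psi_N|=|w|\,\frac{|q_N(s)|}{|s|^N},\qquad q_N(s)=\sum_{j=0}^N\frac{(N+j)!}{j!\,(N-j)!}s^{N-j}.
$$

The reverse Bessel polynomial $q_N$ is Hurwitz [9]. By [10, (10.49.17)–(10.49.18)],

$$
|q_N(i\omega)|^2=\sum_{j=0}^N\frac{(2j)!\,(N+j)!}{(j!)^2(N-j)!}\,\omega^{2N-2j}\ge\omega^{2N}.
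$$

The maximum principle gives $|s^N/q_N(s)|\le1$ on $\mathbb C^+$. $\square$

**Necessity.** If (5) fails, there are $s\in\mathbb C^+$, $\delta\in\mathbb D_\alpha$ and $X\ne0$ with $sX=AX+\delta e^{-s}BKX$. Take the true signals generated by $KX$, and $y_1=\delta w$. Then $\dot\xi=s\xi$, so the left side of (2) is nonnegative. Each of the three terms on the right is nonpositive, so (2) fails.

**Sufficiency.** Use $v=y_1-(1+\alpha)w$ and $\psi_N$ as free variables in place of $w$ and $y_1$. This change is invertible. Put $t=\kappa/\sqrt{2N+1}$, so that $\sigma+t<1-t$. Consider the system with state $\xi$ and with input and output

$$
e=\Big(\frac v{\sqrt\sigma},\ \frac{(1+\alpha)\psi_N}{\sqrt t}\Big),\qquad z=\Big(\frac{\alpha y_1}{\sqrt\sigma},\ \frac{(1+\alpha)\dot y_0}{\sqrt{t(2N+1)}}\Big).
$$

Suppose $\dot\xi=s\xi$ with $s\in\mathbb C^+$, and set $\hat v=y_1-(1+\alpha)e^{-s}y_0$. Then

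$$
X=\big(sI-A-(1+\alpha)e^{-s}BK\big)^{-1}B\hat v,\qquad y_0=\frac{\mathcal N}{\mathcal D_0}\hat v,\qquad y_1=\frac{\mathcal D}{\mathcal D_0}\hat v .
$$

Hence $|z|^2\le(\sigma+t)|\hat v|^2$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
(1-t)|\hat v|\le|v|+(1+\alpha)|\psi_N|\le\sqrt{\sigma+t}\,|e| .
$$

If $e=0$, then $\hat v$, $X$, $y_0$, $y_1$ and $w$ vanish. So does $\chi$, by induction on $k$: use $\psi_k=s\chi_k$ if $s\ne0$, and use $\psi_{k+1}=0$ with $\ell_{k+1,k}\ne0$ if $s=0$. The state matrix is therefore Hurwitz, and the $H_\infty$ norm is at most $(\sigma+t)/(1-t)<1$. Now (4) implies (2) with

$$
Q=0,\qquad R=\frac1\sigma,\qquad S=\frac{(1+\alpha)^2}{t(2N+1)}.\qquad\square
$$

**Remark 2.** The proof of necessity still applies if further signals generated by $y_0$ are added, provided that $y_1$ is tied to them only through the disk constraint. Under this proviso, projecting the backward wave as well cannot enlarge the limit set. This agrees with the experience reported in [1].

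### 3.3 A bound on the unstable poles

The next consequence uses the classical interpolation argument for sensitivity functions; see [11] for distributed systems.

**Corollary 1.** *Let $\alpha\ne0$. If (2) is feasible, every eigenvalue $p$ of $A$ satisfies*

$$
\tau\operatorname{Re}p<\ln(1/|\alpha|).
$$

*This constant is sharp. In contrast, stable systems (1) can have arbitrarily large real eigenvalues of $A$.*

**Proof.** Let $\varphi=|\alpha|\mathcal D/\mathcal D_0$, so that $\|\varphi\|_\infty<1$. We have $\varphi-|\alpha|=|\alpha|(1+\alpha)e^{-s}\mathcal N/\mathcal D_0$. Thus $e^s(\varphi-|\alpha|)/(1-|\alpha|\varphi)$ is bounded and analytic on $\mathbb C^+$, and its supremum on the imaginary axis is below $1$. Evaluating it at an eigenvalue $p\in\mathbb C^+$ gives $|\alpha e^p|<1$.

For the other claims, let $e_j=(1+s/j)^{-j}$ and $\mathcal Q=-k/(1+s/L)$ with $k,L>0$. Then $e_j\mathcal Q\to e^{-s}\mathcal Q$ uniformly on $\mathbb C^+$. We specify $(\mathcal N,\mathcal D)$ up to a common Hurwitz denominator.

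Given $0<p<\ln(1/|\alpha|)$, choose $k<1$ and $L$ with $|\alpha|+e^{-p}\mathcal Q(p)<0$. Take $(\mathcal N,\mathcal D)=((1-\alpha)\mathcal Q,\ |\alpha|+e_j\mathcal Q)$. The function $|\mathcal D_0|^2-\alpha^2|\mathcal D|^2$ converges uniformly to $\alpha^2(1-\alpha^2)(1-|e^{-s}\mathcal Q|^2)$. For large $j$, (5) thus holds and $\mathcal D$ has a real zero beyond $p$.

Given any $p>0$, choose $k,L$ with $1+\mathcal W(p)\mathcal Q(p)<0$. Take $(\mathcal N,\mathcal D)=(\mathcal Q,\ 1+\mathcal W_j\mathcal Q)$, where $\mathcal W_j=(1+\alpha)e_j/(1+\alpha e_j^2)$. Then $\mathcal D-\mathcal N\mathcal W\to1$ uniformly. For large $j$, the system is stable and $\mathcal D$ has a real zero beyond $p$. $\square$

## 4 A Lower Bound for All Separators

### 4.1 Motivations and main theorem

By Theorem 1, recovering all stable systems requires a better description of the echo. The next result bounds the cost of every such description.

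**Theorem 2.** *Let $c_1\ne1$. There is $g_0=g_0(c_1)$ such that, for each $g\ge g_0$, there is $T_0=T_0(c_1,g)$ with the following property. Suppose $T\ge T_0$ and*

$$
m<\frac{2T}\pi+\frac{\ln g\,\ln T}{100}. \tag{7}
$$

*(a) Some system in $\mathbb K(\Omega,g)$, of order $n\le8m+6$, is separated by no separator with $m$ states.*

*(b) Consider a family of separators with $m$ states in which $E,G,C_0,C_1$ are fixed and $M$ ranges over a convex set of dimension $k$. Some system in $\mathbb K(\Omega,g)$, of order $n\le2k+2$, is separated by no member of the family.*

Under (7), a test with a fixed filter and three scalar multipliers therefore fails on a system of order at most $8$. The test of [2] fails on one of order at most $14$.

### 4.2 Proof of Theorem 2

Three tools are needed: a reduction to polynomials, a degree bound and a family of test systems. They are combined at the end of the section.

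#### Reduction to polynomials

Let $\mathbb P_m$ be the real vector space of functions

$$
p_\theta(z)=a(\theta)|z|^2-2\operatorname{Re}\big(\overline{b(\theta)}z\big)+d(\theta),\qquad\theta\in\mathbb R,\ z\in\mathbb C .
$$

Here $a,b,d$ are polynomials of degree at most $2m$, $a$ and $d$ are real and even, and $b(-\theta)=\overline{b(\theta)}$. The dimension is $4m+3$. Call $p$ **valid** if $p_\theta(\mathcal W(i\theta))\le0$ for all real $\theta$.

For a separator, let $L(\theta)$ be the matrix obtained by stacking $C_0$, $C_1$ and $i\theta E-G$.

- The separator is **regular** if $M$ is positive definite on $\ker L(\theta)$ for all real $\theta$.
- It **excludes** $(\theta,z)$ if $\zeta^*M\zeta>0$ for all $\zeta\ne0$ with $(i\theta E-G)\zeta=0$ and $C_1\zeta=zC_0\zeta$.

Both conditions are convex in $M$.

**Lemma 2.** *Suppose that a regular separator with $m$ states excludes at least one point. Then some nonzero valid $p\in\mathbb P_m$ is nonnegative at every excluded point.*

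**Proof.** Keep a maximal set of rows of $i\theta E-G$ that are independent over $\mathbb C(\theta)$. The kernel changes for only finitely many $\theta$. The resulting $L(\theta)$ has full row rank, say $l$, outside a finite set. Otherwise, a polynomial relation between its rows, applied to (3), would make $\mathcal W$ rational.

Outside these exceptional frequencies, regularity implies that

$$
\mathcal K(\theta)=\begin{bmatrix}M&L(\theta)^*\\L(\theta)&0\end{bmatrix}
$$

is invertible with exactly $l$ negative eigenvalues. With $v=(1,z,0,\dots,0)^\top$, Lagrange multipliers give

$$
\min\{\zeta^*M\zeta:L(\theta)\zeta=v\}=-v^*(\mathcal K(\theta)^{-1})_{22}\,v .
$$

Define $p_\theta(z)$ as this minimum multiplied by $(-1)^l\det\mathcal K(\theta)>0$. Up to sign, its coefficients are minors of $\mathcal K$. The matrix $\mathcal K$ is affine in $\theta$, and the coefficient of $\theta$ has rank at most $2m$. These minors thus have degree at most $2m$. Since $\mathcal K(-\theta)=\overline{\mathcal K(\theta)}$, we get $p\in\mathbb P_m$. It is valid by (3) and continuity.

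For a fixed $z$, the set of $\theta$ such that $(\theta,z)$ is excluded is open, by compactness of the unit sphere in $\zeta$. At its non-exceptional points, $p_\theta(z)>0$. Hence $p\neq0$, and $p_\theta(z)\ge0$ on the whole set. $\square$

#### The degree bound

Let $\Gamma$ be the set of pairs $(\theta,z)$ such that

$$
0<\theta<T,\ \ |z-\mathcal W(i\theta)|=2/g,\qquad\text{or}\qquad T<\theta<2T,\ \ |z-\mathcal W(i\theta)|=9\mu .
$$

**Lemma 3.** *Let $c_1\ne1$. There is $g_1=g_1(c_1)\ge2$ with the following property. If $g>g_1$, $T\ge2\pi$ and a nonzero valid $p\in\mathbb P_m$ is nonnegative on $\Gamma$, then $\nu:=2m-2\lfloor2T/\pi\rfloor\ge0$ and*

$$
\nu\ge\frac2{9\pi^2}\,\ln\frac g{g_1}\,\ln\frac T{\pi(\nu+2)}. \tag{8}
$$

**Proof.** *Step 1: a moving disk.* By symmetry and continuity, $p_\theta\ge0$ on the circle with center $W=\mathcal W(i\theta)$ and radius $r$, where $r=2/g$ for $|\theta|\le T$ and $r=9\mu$ for $T<\theta\le2T$. Put $b'=aW-b$ and $d'=-p_\theta(W)\ge0$. Minimizing over the circle gives

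$$
ar^2-2|b'|r-d'\ge0.
$$

Thus $a>0$ on $[-T,2T]$, except at the finitely many common zeros of $a,b,d$. We disregard these points. The polynomial $q=|b|^2-ad$ has degree at most $4m$, and

$$
0\le q=|b'|^2+ad'\le(ar-|b'|)^2\le a^2r^2 .
$$

So $\{z:p_\theta(z)\le0\}$ is a disk containing $W$, with center $b/a$ and radius $\varrho=\sqrt q/a\le r$. We have $q\not\equiv0$ because $\mathcal W$ is not rational. Since $d/a=|b/a|^2-\varrho^2$,

$$
\big|d/a-|W|^2\big|\le2\mu\varrho+\varrho^2. \tag{9}
$$

*Step 2: counting oscillations.* From $1/\mathcal W(i\theta)=\cos\theta+ic_1\sin\theta$ we get $|W|^2=f(\sin^2\theta)$, where $f(t)=1/(1+(c_1^2-1)t)$. This function is strictly monotone on $[0,1]$ because $c_1\ne1$. Let $\Lambda=f([\frac13,\frac23])$. Choose $r_0\in(0,1]$ such that $2\mu r_0+r_0^2$ is less than the distance from $\Lambda$ to $f([0,\frac14]\cup[\frac34,1])$.

Call $\theta$ *tight* if $\varrho(\theta)\le r_0$, and call $I_j=\{\theta:|\theta-j\pi/2|\le\pi/6\}$ a *window*. By (9), for every $\lambda\in\Lambda$, the polynomial $d-\lambda a$ has opposite signs at tight points of consecutive windows.

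Assume $g\ge2/r_0$. The points of $[-T,T]$ are then tight, so $d-\lambda a$ has at least $2\lfloor2T/\pi\rfloor$ zeros there. Hence $\nu\ge0$. Let $Z_\lambda$ be the multiset of its zeros in

$$
\mathbb O=(\mathbb C\cup\{\infty\})\setminus[-T,T],
$$

where $\infty$ is counted $2m-\deg(d-\lambda a)$ times. Then $Z_\lambda$ has at most $\nu$ elements.

Group the windows lying to the right of $T$ into disjoint consecutive pairs. The $j$-th pair lies in $(T,T+\pi(j+1)]$. Among the first $\lfloor T/\pi\rfloor-1$ pairs, at most $\nu$ have a tight point in both windows, since each such pair contributes an element of $Z_\lambda$. Let $\mathbb J$ be the union of the windows in $(T,2T]$ with no tight point. Each window has length $\pi/3$, so

$$
\int_{\mathbb J}\frac{dx}{x-T}\ge\frac13\sum_{j=\nu+1}^{\lfloor T/\pi\rfloor-1}\frac1{j+1}\ge\frac13\ln\frac T{\pi(\nu+2)}. \tag{10}
$$

*Step 3: the cost of enlarging the disk.* The radius is at most $2/g$ on $[-T,T]$ and exceeds $r_0$ on $\mathbb J$. We show that only the $\nu$ remaining zeros can produce this growth. The argument adapts the potential-theoretic method for Zolotarev problems [12].

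The map $\phi(x)=\sqrt{(x-T)/(x+T)}$ sends $\mathbb O$ onto the open right half-plane. The Green function of $\mathbb O$ is therefore

$$
\mathcal G(x,y)=\ln\left|\frac{\phi(x)+\overline{\phi(y)}}{\phi(x)-\phi(y)}\right| .
$$

For $x\in(T,2T)$ put $t=\phi(x)$. Then $\frac{dx}{x-T}\le3\frac{dt}t$ and $\mathcal G(x,y)\le\ln\frac{t+|\phi(y)|}{|t-|\phi(y)||}$. For every $y\in\mathbb O$, it follows that

$$
\int_T^{2T}\mathcal G(x,y)\frac{dx}{x-T}\le3\int_0^\infty\ln\left|\frac{t+1}{t-1}\right|\frac{dt}t=\frac{3\pi^2}2. \tag{11}
$$

Let $\varpi_x$ be the harmonic measure of $\mathbb O$ at $x$. For a nonzero polynomial $F$ of degree at most $D$, the Poisson–Jensen formula [13] reads

$$
\ln|F(x)|=D\,\mathcal G(x,\infty)-\sum_y\mathcal G(x,y)+\int_{-T}^T\ln|F|\,d\varpi_x .
$$

The sum runs over the zeros in $\mathbb O$, with $\infty$ counted $D-\deg F$ times.

Write $\langle\cdot\rangle$ for the mean over $\lambda\in\Lambda$, and set $V=\frac12\ln q-\langle\ln|d-\lambda a|\rangle$. Apply the formula to $q$ with $D=4m$, and to $d-\lambda a$ with $D=2m$. The terms $D\,\mathcal G(x,\infty)$ cancel. Dropping the zeros of $q$ gives

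$$
V(x)\le\int_{-T}^TV\,d\varpi_x+\Big\langle\sum_{y\in Z_\lambda}\mathcal G(x,y)\Big\rangle. \tag{12}
$$

The integrals can be exchanged because $\ln|d-\lambda a|$ is bounded above on $[-T,T]\times\Lambda$.

On $[-T,2T]$ we have $V=\ln\varrho-U(d/a)$, where $U(t)=\langle\ln|t-\lambda|\rangle$ is continuous. By (9), $|d/a|\le100\mu^2$ there. Hence $|V-\ln\varrho|\le C$, with $C$ depending only on $c_1$. Put $g_1=2e^{2C}/r_0$. For almost every $x\in\mathbb J$, (12) yields

$$
\ln(g/g_1)\le\Big\langle\sum_{y\in Z_\lambda}\mathcal G(x,y)\Big\rangle .
$$

Integrating against $dx/(x-T)$ and using (10) and (11) proves (8). $\square$

#### Test systems

**Lemma 4.** *Let $g\ge1$, and let $(\theta_j,z_j)$, $1\le j\le l$, be points of $\Gamma$ with distinct $\theta_j$. There is a system of order $2l$ in $\mathbb K(\Omega,g)$ such that any separator that separates it is regular and excludes all these points.*

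**Proof.** Add the points $(\theta_{-j},z_{-j})=(-\theta_j,\bar z_j)$, and put $f_j=1/(z_j-\mathcal W(i\theta_j))$. For $\varepsilon>0$, consider the resonators

$$
\dot X_j=i\theta_jX_j+\varepsilon\Big(y_1-\sum_kz_kf_kX_k\Big),\qquad y_0=\sum_kf_kX_k .
$$

By conjugate symmetry, a change of coordinates makes this system real.

The vector with $X_j=1/f_j$ and all other entries zero satisfies $i\theta_jX=AX+Bz_j$ and $KX=1$. Taking its multiples in Definition 2 shows that $(\theta_j,z_j)$ is excluded. Taking $X=0$ gives regularity.

It remains to show that the system is in $\mathbb K(\Omega,g)$ for small $\varepsilon$. The rank-one determinant formula gives

$$
\mathcal D-\mathcal N\mathcal W=\Xi(s)\prod_j(s-i\theta_j),\qquad \mathcal F=\frac\varepsilon{\Xi(s)}\sum_j\frac{f_j}{s-i\theta_j},
$$

where

$$
\Xi(s)=1+\varepsilon\sum_j\frac1{s-i\theta_j}+\varepsilon\sum_jf_j\frac{\mathcal W(i\theta_j)-\mathcal W(s)}{s-i\theta_j}.
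$$

On $\mathbb C^+$, the first sum has a nonnegative real part and the second is bounded. Thus $\operatorname{Re}\Xi\ge\frac12$ for small $\varepsilon$, except at the points $i\theta_j$, which are simple poles of $\Xi$. The system is therefore stable.

Fix disjoint compact neighborhoods of the $\theta_j$ that avoid $\pm T$ and $\pm2T$. Outside them, $\mathcal F(i\theta)=O(\varepsilon/(1+|\theta|))$. On the $j$-th one, uniformly,

$$
\mathcal F(i\theta)=\frac{\varepsilon f_j}{\varepsilon+i(\theta-\theta_j)}+O(\varepsilon).
$$

We have $|f_j|=g/2$ if $|\theta_j|<T$, and $|f_j|=\frac1{9\mu}<\frac1{8\mu}$ otherwise. Both bounds of Definition 1 follow for small $\varepsilon$. $\square$

#### End of the proof

Choose $g_0>g_1$ such that $\ln(g/g_1)\ge0.95\ln g$ for $g\ge g_0$. Under (7), $\nu<\frac1{50}\ln g\ln T+2$. Since $0.95\cdot\frac2{9\pi^2}>\frac1{50}$, the conclusion of Lemma 3 is impossible for large $T$. So no nonzero valid $p\in\mathbb P_m$ is nonnegative on $\Gamma$.

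Take a dense sequence in $\Gamma$ with distinct frequencies. The valid elements of norm one form a compact set. Hence there is a finite part $\Gamma_0$ of this sequence on which no nonzero valid $p$ is nonnegative.

We now use Helly's theorem: if finitely many convex subsets of $\mathbb R^k$ have an empty intersection, then at most $k+1$ of them already do.

*(b)* To each point of $\Gamma_0$, associate the convex set of matrices $M$ of the family that give a regular separator excluding this point. These sets have an empty intersection by Lemma 2. Helly's theorem selects at most $k+1$ points, and Lemma 4 provides the system.

*(a)* With $W=\mathcal W(i\theta)$,

$$
\frac{p_\theta(W)}{|W|^2}=a-2\operatorname{Re}b\,\cos\theta+2c_1\operatorname{Im}b\,\sin\theta+d\Big(\frac{1+c_1^2}2+\frac{1-c_1^2}2\cos2\theta\Big).
$$

The functions $1,\cos\theta,\sin\theta,\cos2\theta$ are independent over the polynomials, and $c_1\ne1$. Every nonzero valid $p$ therefore has a positive multiple in the hyperplane $\int_0^1p_\theta(W)\,d\theta=-1$, which has dimension $4m+2$.

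To each point of $\Gamma_0$, associate the convex set of valid $p$ in this hyperplane that are nonnegative at that point. Helly's theorem selects at most $4m+3$ points on which no nonzero valid $p$ is nonnegative. By Lemma 2, no regular separator with $m$ states excludes them all. Lemma 4 provides the system. $\square$

## 5 A Separator Attaining the Bound

### 5.1 Motivations and main theorem

The string has about $2T/\pi$ poles in the band $[-\Omega,\Omega]$. This suggests using its modes in place of Legendre projections. Given stable real rational filters $\mathcal V$ and $\rho$, connect the ODE as

$$
y_1=\mathcal Vy_0+e,\qquad z=\rho\,y_0, \tag{13}
$$

and let $\xi$ collect $X$ and the states of both filters. The test is LMI (4), whose only unknown is $P\succ0$. When $|\mathcal W-\mathcal V|\le|\rho|$ on the imaginary axis, the filters and the form $|e|^2-|z|^2$ define a separator.

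**Theorem 3.** *Let $g,T\ge1$. Put $h=2$ if $c_1\ne1$, and take any $h>1$ if $c_1=1$. There are filters $\mathcal V,\rho$, independent of $(A,B,K)$, of total order*

$$
m\le\frac{hT}\pi+2\lceil\log_3(8\mu g)\rceil\big(1+\lceil\log_2(2T+1)\rceil\big)+C(c_1,h,g),
$$

*with the following properties. They define a separator. Feasibility of LMI (4) for (13) implies that (1) is stable. This LMI is feasible for every system in $\mathbb K(\Omega,g)$.*

Let $m^\star$ be the least $m$ such that each system in $\mathbb K(\Omega,g)$ is separated by some separator with $m$ states. Since $2/(\ln2\,\ln3)<3$, Theorems 2 and 3 give the following.

**Corollary 2.** *If $c_1\ne1$, then for each sufficiently large $g$ and all sufficiently large $T$ (depending on $g$),*

$$
\frac{2T}\pi+\frac{\ln g\,\ln T}{100}\le m^\star\le\frac{2T}\pi+3\ln g\,\ln T .
$$

*If $c_1=1$, then $m^\star\le T/\pi+o(T)$ for each fixed $g\ge1$.*

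The second term has the same form as the Landau–Widom correction for time and frequency limiting [14], although that result is not used here.

### 5.2 Proof of Theorem 3

We construct the two filters and then check the LMI.

**Lemma 5.** *Let $\mathcal U$ be a real multiple of $e^{-s}/(1+\alpha_0e^{-hs})$, with $h>1$ and $\alpha_0\in(-1,1)\setminus\{0\}$, and let $\eta>0$. There is a stable, strictly proper, real rational $\mathcal V$, of order at most $hT/\pi+C(\mathcal U,\eta)$, such that $|\mathcal U-\mathcal V|(i\theta)$ is at most $\eta$ for $|\theta|\le T+1$, and at most $\|\mathcal U\|_\infty+2\eta$ for all real $\theta$.*

**Proof.** The poles of $\mathcal U$ are $s_k=-\sigma_0+i\theta_k$, with $\sigma_0>0$ and $\theta_k=\theta_0+2\pi k/h$. Evaluating at $t=1$ the Fourier series of $e^{-(s-s_0)t}$ on $(0,h)$ gives

$$
\mathcal U(s)=\sum_k\frac{r_k}{s-s_k},\qquad r_k=r_0e^{-2\pi ik/h}.
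$$

Since $h>1$, all sums of consecutive residues are bounded in modulus by some $\beta>0$. Let $\mathcal U_J$ be the sum over $|\theta_k|\le J$. Summation by parts gives

$$
|\mathcal U-\mathcal U_J|(i\theta)\le\beta\int_{|t|\ge J}\frac{dt}{\sigma_0^2+(\theta-t)^2}.
$$

This is at most $\pi\beta/\sigma_0$ for all $\theta$, and at most $2\beta/(J-|\theta|)$ if $|\theta|<J$. If $|\theta|>J$, summation by parts in the finite sum gives $|\mathcal U_J(i\theta)|\le2\beta/(|\theta|-J)$.

Put $L_1=2\beta/\eta$ and $L_2=2\pi\beta L_1/(\sigma_0\eta)$. Let $\mathcal V$ be the mean of $\mathcal U_J$ over $J\in[T+1+L_1,\ T+1+L_1+L_2]$. Its order is at most $h(T+1+L_1+L_2)/\pi+1$.

The first bound holds for each such $\mathcal U_J$, hence for $\mathcal V$. For any $\theta$, the error of $\mathcal U_J$ is at most $\|\mathcal U\|_\infty+\eta$ unless $|J-|\theta||<L_1$. These remaining values of $J$ contribute at most $\eta$ to the mean. $\square$

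**The filter $\mathcal V$.** Let $\eta=1/(4g)$. If $c_1\ne1$, apply Lemma 5 to $\mathcal W$. If $c_1=1$, choose $\alpha_0$ so small that $\mathcal U=e^{-s}/(1+\alpha_0e^{-hs})$ is within $\eta/4$ of $\mathcal W=e^{-s}$, and apply the lemma with $\eta/2$. In both cases,

$$
|\mathcal W-\mathcal V|(i\theta)\le\eta\ \text{ for }|\theta|\le T+1,\qquad |\mathcal W-\mathcal V|(i\theta)\le\mu+2\eta\le\tfrac32\mu\ \text{ for all }\theta. \tag{14}
$$

**The weight $\rho$.** We use Newman's rational approximation of a step [15]. Put $l=\lceil\log_3(8\mu g)\rceil$, $J=\lceil\log_2(2T+1)\rceil$ and

$$
\Pi(x)=\prod_{j=0}^J(x+2^{-j})^l,\qquad x=\frac{\theta^2-T(T+1)}{\theta^2+T(T+1)},\qquad Y(\theta)=\frac{\Pi(x)^2}{\Pi(x)^2+\Pi(-x)^2}.
$$

For $x\in[2^{-J},1]$, all ratios $|x-2^{-j}|/(x+2^{-j})$ are at most $1$, and one of them is at most $\frac13$. Moreover, $x\le-2^{-J}$ for $|\theta|\le T$, and $x\ge2^{-J}$ for $|\theta|\ge T+1$. Hence $0\le Y\le1$, with $Y\le9^{-l}$ for $|\theta|\le T$ and $Y\ge0.9$ for $|\theta|\ge T+1$.

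Spectral factorization gives a real rational $\rho$, of order at most $2l(J+1)$, such that $\rho$ and $1/\rho$ are stable and

$$
|\rho(i\theta)|^2=\eta^2+4\mu^2Y(\theta).
$$

By (14), $|\mathcal W-\mathcal V|\le|\rho|$ on the imaginary axis. The maximum principle, applied to $(\mathcal W-\mathcal V)/\rho$, extends this inequality to $\mathbb C^+$.

**Feasibility implies stability.** A zero $s\in\mathbb C^+$ of $\mathcal D-\mathcal N\mathcal W$ gives a nonzero $\xi$ with $\dot\xi=s\xi$, $e=(\mathcal W-\mathcal V)(s)y_0$ and $z=\rho(s)y_0$. Then $|e|\le|z|$, which contradicts (4).

**Feasibility on the class.** The sum $|\rho|+|\mathcal W-\mathcal V|$ is at most $3\eta$ for $|\theta|\le T$, and at most $\frac{15}4\mu$ for all $\theta$. For a system in $\mathbb K(\Omega,g)$, we get on the imaginary axis

$$
|\mathcal F\rho|+|\mathcal F(\mathcal W-\mathcal V)|\le\tfrac{15}{16}. \tag{15}
$$

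Consequently,

$$
\mathcal D-\mathcal N\mathcal V=(\mathcal D-\mathcal N\mathcal W)\big(1+\mathcal F(\mathcal W-\mathcal V)\big)
$$

has no zero in $\mathbb C^+$, and the state matrix of (13) is Hurwitz. The transfer function from $e$ to $z$ is $\rho\mathcal F/(1+\mathcal F(\mathcal W-\mathcal V))$. Its norm is at most $\frac{15}{16}$ by (15), so the bounded real lemma applies. $\square$

## 6 Examples

When $A$ is invertible, condition (5) at $s=0$ says that $\mathcal H(0)$ lies outside the closed interval with endpoints $c_1$ and $1$. We apply this to two examples of [1].

### 6.1 The unstable oscillator

The second example of [1] has $\mathcal D=s^2-0.1s+2$ and $\mathcal N=1$. The computations reported there found no certificate for $c_1<0.5$. Since $\mathcal H(0)=\frac12$, Theorem 1 proves infeasibility for all $c_1\le\frac12$, all $\tau$ and all $N$.

This threshold is exact. Take $\tau=1$ and $c_1=\frac12$. On the imaginary axis, $|\mathcal D_0|^2-\alpha^2|\mathcal D|^2=\frac89f(\omega)$, where

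$$
f(\omega)=(\omega^2-2)^2+3(\omega^2-2)\cos\omega+2+0.01\omega^2-0.3\,\omega\sin\omega .
$$

This even function is positive for $\omega>0$:

- For $\omega\le\sqrt2$, Taylor bounds give $f\ge1.71\omega^2-0.75\omega^4>0$.
- For $\sqrt2\le\omega\le2.2$, we have $\cos\omega\ge-0.6$, so $f\ge-0.81+2-0.66>0$.
- For $\omega\ge2.2$, we have $f\ge(\omega^2-3)(\omega^2-4)-0.3\omega>0$.

For $\delta$ in the disk of diameter $[1,2]$, the only imaginary zero of $\mathcal D-\delta e^{-s}$ is thus $s=0$, at $\delta=2$. The case $\delta=1$ is stable, because its classical stability interval is approximately $0.10<\tau<1.72$ [16]. By continuity of the roots, $(s,\delta)=(0,2)$ is the only zero with $s\in\mathbb C^+$ and $\delta$ in this disk.

For $\tau=1$ and $c_1\le1$, the hierarchy therefore succeeds at some order **exactly when $c_1>\frac12$**. At $c_1=\frac12$, the actual system is stable because $\delta(0)=1$, but no order certifies it. Theorem 3 does certify it, for large enough $g$ and $\Omega$.

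### 6.2 The system with stability pockets

The third example of [1] has $\mathcal H(0)=-KA^{-1}B=\frac3{23}$. No order of the hierarchy can certify it when $c_1\le\frac3{23}$, whatever the delay.

## 7 Conclusion

For a scalar string, the limit of the QS hierarchy of [1] is condition (5), and the gap to the true stability area comes entirely from the disk enclosing the echo. For a reflecting string and a large gain and bandwidth, closing this gap with a separator costs $2T/\pi+\Theta(\ln g\ln T)$ added states in the worst case.

The bound concerns separators in the sense of Definition 2, and does not constrain pole location methods. When the separator may depend freely on the system, the order of our test systems is allowed to grow with $T$. The constant in the logarithmic term, which lies between $\frac1{100}$ and $3$, remains to be determined.
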